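# Approximating Energy-Constrained Dynamic Flows with Uniform Transit Times in Õ(n^{5/3}/ε) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *maximum energy-constrained dynamic flow problem* (ECDF) asks how much data a network can deliver before a deadline when links have bandwidths and nodes have batteries. For fractional flows and uniform transit times, Fekete, Hall, Köhler, and Kröller gave a distributed FPTAS that takes $\tilde O(mn^2/\varepsilon^3)$ rounds on $n$ nodes and $m$ links. Collecting the whole instance takes $O(m)$ rounds, which is still quadratic in dense networks. For the same problem we give a deterministic distributed FPTAS that takes $\tilde O(\min\{T^2,n^{5/3}\}/\varepsilon)$ rounds, where $T$ is the time horizon, and $\tilde O(n/\varepsilon)$ rounds if $T\ge 2n/\varepsilon$. Here $\tilde O$ hides factors logarithmic in $n$, $T$, $1/\varepsilon$, and the input numbers. Messages have logarithmic size, and nodes may use polynomial time and memory. The flow is returned in edge-based form and meets the deadline, bandwidths, and batteries exactly.

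## 1 Introduction

**Distributed Energy-Constrained Flows and Our Results:** A battery-powered network that has to deliver data by a deadline faces two kinds of limits. The bandwidth of a link is renewed in every time step, whereas a battery must last for all steps together. Fekete et al. [6] introduced ECDF to model this situation. Their main result [6, Theorem 6] is an FPTAS that runs on the network itself, for the case of uniform transit times, called 1-ECDF. It takes $\tilde O(mn^2/\varepsilon^3)$ rounds for $T\le n/\varepsilon$ and $\tilde O(mn/\varepsilon^2)$ rounds otherwise.

If nodes have polynomial memory, there is a second benchmark. Every node can learn the instance in $O(m)$ rounds and run the centralized FPTAS of [6]. To our knowledge, no algorithm with short messages was known to beat the resulting worst case of $\Theta(n^2)$ rounds, even for constant $\varepsilon$. A node can have $\Theta(nT)$ flow values to determine, so even sending it a finished solution may take too long.

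We prove the following for fractional 1-ECDF, with deterministic algorithms and messages of logarithmic size.

- For every horizon, a $(1-\varepsilon)$-approximation can be computed in $\tilde O(n^{5/3}/\varepsilon)$ rounds (Theorem 2).
- For short horizons, $\tilde O(T^2/\varepsilon)$ rounds suffice, so the size of the network enters only logarithmically (Lemma 6).
- For $T\ge 2n/\varepsilon$, $\tilde O(n/\varepsilon)$ rounds suffice (Lemma 7).
- $\Omega(\min\{T,n\})$ rounds are necessary (Theorem 1). Hence the bound for long horizons is optimal up to a factor $\tilde O(1/\varepsilon)$.

The improvement is in the number of rounds. We do not retain the guarantee of [6] that a node's memory is proportional to the number of flow paths through it. Our algorithms for short and long horizons keep only data on incident links, but the general algorithm lets some nodes store $O(mT)$ variables.

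The general algorithm partitions the network twice. The first partition cuts only $O(n^{1/3})$ links, and the leaders of its parts negotiate the flow on these links. The number of negotiation steps depends on the number of cut links, and not on the size of the parts. These leaders may be too poorly connected to distribute the result. A second partition therefore recomputes an equally good solution at nodes that can distribute it, using $O(T)$ numbers per recipient.

We first review related work. Section 2 fixes the model, and Section 3 contains two structural facts and the lower bound. Section 4 develops the negotiation method. Section 5 gives the distributed algorithms and the main theorem.

**Flows over time:** Ford and Fulkerson [8] showed that, without batteries, repeating a static flow is optimal. This fails with batteries [6], and edge costs already make dynamic flows NP-hard for arbitrary transit times [16]. We use the theorem of Fleischer and Skutella [7] that minimum-cost flows over time need no storage. From [6] we take the separation of short and long horizons, and the averaging of an optimal flow over time. Their distributed algorithm follows Garg and Könemann [10] and augments along one path at a time.

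**Distributed flow algorithms:** Static flows are better understood. In networks of diameter $\mathrm{diam}$, Ghaffari et al. [11] approximate undirected maximum flow in $(\mathrm{diam}+\sqrt n)n^{o(1)}$ rounds, and de Vos [5] computes minimum-cost flows in $n^{1/2+o(1)}(\mathrm{diam}+\sqrt n)$ rounds. Haeupler et al. [13] approximate flows on paths of length at most $h$ in $\tilde O(h^{17}/\varepsilon^9)$ randomized rounds. These bounds do not carry over to 1-ECDF: time expansion places $T$ copies on every link, and each battery couples all time layers.

**Methods we build on:** The negotiation method is a variant of Sherman's area-convexity method [20], with the regularizer of Jambulapati, Sidford, and Tian [14] (see also [15]) and an extrapolation step in the manner of Chambolle and Pock [2]. Cohen and Roghani [3] use area convexity locally for fractional matching. We need a version in which each agent optimizes over its own polytope, and we prove it directly.

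Sparse connectivity certificates are due to Nagamochi and Ibaraki [18] and Thurimella [21]. High connectivity has been used to speed up distributed algorithms before, for example in [1,4]. Encoding a flow by dual variables of a regularized program is a standard idea. Trabelsi [22] uses rounded node potentials to certify static maximum flows.

## 2 Problem and Definitions

An instance of 1-ECDF consists of a connected simple graph $G=(V,E)$, distinct nodes $s$ and $t$, and an integer horizon $T\ge1$. Each edge $e$ has a finite bandwidth $u_e>0$, and each node $v$ has a battery $C_v\in(0,\infty]$. A unit of flow sent from $v$ to $w$ takes one time step. It costs $v$ the energy $c^{\mathrm s}_{vw}\ge0$ and $w$ the energy $c^{\mathrm r}_{vw}\ge0$. Bandwidths, costs, and finite batteries are rational, with numerators and denominators at most $U$.

An *arc* is a triple $(v,w,\theta)$ with $vw\in E$, $v\ne t$, $w\ne s$, and $\theta\in\{0,\dots,T-1\}$. There are at most $n^2T$ arcs. For a vector $f\ge0$ on the arcs, with all other entries read as zero, put

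$$\mathrm{out}_v(\theta)=\sum_w f_{vw}(\theta),\qquad \mathrm{in}_v(\theta)=\sum_w f_{wv}(\theta-1),\qquad \mathrm{en}_v=\sum_{w,\theta}\bigl(c^{\mathrm s}_{vw}f_{vw}(\theta)+c^{\mathrm r}_{wv}f_{wv}(\theta)\bigr).$$

**1-ECDF problem definition:** Maximize the *value* $\sum_\theta \mathrm{in}_t(\theta)$ over all $f\ge0$ with

$$f_{vw}(\theta)+f_{wv}(\theta)\le u_e\qquad\forall e=vw\in E,\ \theta=0,\dots,T-1,\tag{1}$$

$$\mathrm{en}_v\le C_v\qquad\forall v\in V,\tag{2}$$

$$\mathrm{in}_v(\theta)=\mathrm{out}_v(\theta)\qquad\forall v\ne s,t,\ \theta=0,\dots,T.\tag{3}$$

We call a feasible $f$ a *flow* and write OPT for the optimum. This is the edge-based formulation used in [6, Lemma 1]. It forbids storage but allows data to revisit a node. Lemma 1 below shows that its optimum equals that of the simple-path formulation in [6].

**Model of computation:** Let $0<\varepsilon\le\frac12$ and $\Lambda=\log(nTU/\varepsilon)$. A *word* has $O(\Lambda)$ bits. In each synchronous *round*, a node may send one word to each neighbor. If $T$, $U$, and $1/\varepsilon$ are polynomial in $n$, this is the CONGEST model [19]. As in [6], these messages are not charged to the batteries.

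Nodes have distinct one-word identifiers. Each node knows $n,T,U,\varepsilon$, its own data, and the data of its incident edges. At the end it must know the flow on its incident arcs. For long horizons this flow is given as one block and a number of repetitions. We use the standard fact that $k$ words, located anywhere, can be broadcast to all nodes in $O(k+n)$ rounds along a spanning tree [19].

**Plans and scores:** A *plan* is a vector $f\ge0$ satisfying (1) and (2). Its *score* is $\Phi(f)=\sum_v\Phi_v(f)$, where

$$\Phi_s=0,\qquad \Phi_t=\sum_\theta\mathrm{in}_t(\theta),\qquad \Phi_v=-\sum_\theta\bigl(\mathrm{out}_v(\theta)-\mathrm{in}_v(\theta)\bigr)^+\quad(v\ne s,t).$$

The score is concave and positively homogeneous, and the score of a flow is its value. We will often use the following property.

(L) Lowering an arc by $a$ does not decrease the term of its tail, and decreases the term of its head by at most $a$.

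Our algorithms always return flows, so in their analysis we may assume $\mathrm{OPT}>0$. A shortest path can then carry $1/(2U^2)$ units. Let $\delta$ be the largest power of two not exceeding $\varepsilon/(40U^2n^2T)$. Then

$$\delta n^2T\le\tfrac{\varepsilon}{20}\mathrm{OPT}\qquad\text{and}\qquad\delta\le\tfrac\varepsilon{20}C_v\quad\forall v.\tag{4}$$

Finally, let $h=\min\{T,n-1\}$.

## 3 Structure and a Lower Bound

We use the following theorem of Fleischer and Skutella [7]. Consider a directed network with one source, one sink, a fixed horizon, and time-independent capacities, transit times, and nonnegative costs. Allowing flow to wait at intermediate nodes does not lower the minimum cost of sending a given amount.

**Lemma 1.** *Some optimal flow $f^*$ is a sum of flows along simple $s$-$t$-paths of $G$.*

*Proof.* Let $\mathcal S$ be the polytope of sums of simple-path flows that satisfy (1). Let $\mathcal D\supseteq\mathcal S$ be the polytope of all $f\ge0$ that satisfy (3) and the separate bounds $f_{vw}(\theta)\le u_{vw}$. Fix costs $\gamma_{vw}>0$, and let $f$ maximize value minus cost over $\mathcal D$. By [7], $f$ remains optimal when waiting is allowed.

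Decompose $f$ into timed walks. If a walk visited a node twice, we could replace its closed part by waiting and save cost. If $f_{vw}(\theta)$ and $f_{wv}(\theta)$ were both positive, we could reduce both by the same amount and let that amount wait at $v$ and $w$, again saving cost. Hence $f\in\mathcal S$.

So the maxima over $\mathcal S$ and $\mathcal D$ agree for all $\gamma>0$, and by continuity for all $\gamma\ge0$. This includes the costs $\gamma_{vw}=\mu_vc^{\mathrm s}_{vw}+\mu_wc^{\mathrm r}_{vw}$ that arise from Lagrange multipliers $\mu\ge0$ for (2). By LP duality, the maximum value subject to (2) is the same over $\mathcal S$ and over $\mathcal D$. OPT lies between these two values. □

It is enough to find a plan of high score, because conservation can be restored cheaply.

**Lemma 2.** *Suppose every node knows its incident entries of a plan $f$, and all entries are multiples of $\delta$. Then a flow of value at least $\Phi(f)$ can be computed in $O(T)$ rounds.*

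*Proof.* For $\theta=0,\dots,T-1$, every $v\ne s,t$ lowers its outgoing arcs at time $\theta$ by a total of $(\mathrm{out}_v(\theta)-\mathrm{in}_v(\theta))^+$ and informs their heads. The term $\Phi_v$ gains this amount, so by (L) the score does not decrease. Afterwards $\mathrm{out}_v(\theta)\le\mathrm{in}_v(\theta)$ for all $v\neq s,t$ and all $\theta$. Thus the inflow of $t$ is at least the original score.

Next, for $\theta=T,\dots,1$, every $v\ne s,t$ lowers the arcs arriving at time $\theta$ until $\mathrm{in}_v(\theta)=\mathrm{out}_v(\theta)$, and informs their tails. At other nodes this only reduces outflows at time $\theta-1$, and it changes no arc into $t$. At the end (3) holds. Both passes preserve (1) and (2) and can be done in multiples of $\delta$. □

The usual distance argument gives a lower bound.

**Theorem 1.** *For all $n$ and $T$, every deterministic $\frac12$-approximation for 1-ECDF needs at least $h-1$ rounds.*

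*Proof.* Take an $s$-$t$-path with $h$ edges, attach the remaining nodes to $t$, and make all batteries infinite. Every edge has bandwidth 3, except that the last edge of the path has bandwidth 1 or 3. In the first case $s$ must send at most $T-h+1$ units. In the second it must send at least $\frac32(T-h+1)$. It cannot tell the cases apart in fewer than $h-1$ rounds. □

## 4 A Pricing Algorithm for Partitioned Networks

In this section, several agents each control a part of the network and must agree on the flow between the parts. We first treat this abstractly.

Agent $i$ chooses a vector from a polytope $Q_i$ given by explicit packing constraints with positive right-hand sides. All coordinates lie in $[0,U]$. The agent's objective $g_i$ is concave, computable in polynomial time, and 2-Lipschitz in the $\ell_1$-norm. Let $Q=\prod_iQ_i$ have dimension $N$, and let $g=\sum_ig_i$.

Some coordinates are grouped into disjoint pairs $p=\{p^+,p^-\}$, called *ports*. For $z\in Q$ put

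$$b_p(z)=z_{p^+}-z_{p^-},\qquad d_p(z)=z_{p^+}+z_{p^-}+2\delta.$$

We call $z$ *consistent* if $b_p(z)=0$ for all $p$. Writing $\xi_j=z_j+\delta$ and $\xi'_j=z'_j+\delta$, define

$$D(z,z')=\sum_j\Bigl(\xi_j\ln\frac{\xi_j}{\xi'_j}-\xi_j+\xi'_j\Bigr)\ \ge\ \sum_j\Bigl(\sqrt{\xi_j}-\sqrt{\xi'_j}\Bigr)^2.\tag{5}$$

Both sums run over the port coordinates only. The inequality follows from $\ln x\le x-1$ with $x=\sqrt{\xi'_j/\xi_j}$.

In iteration $k$, port $p$ has a price $\varphi_p^k\in[-1,1]$. We abbreviate $\omega^k_p=(\varphi^k_p)^2/2$, $b^k_p=b_p(z^k)$, $d^k_p=d_p(z^k)$, and $B^k_p=b^1_p+\dots+b^k_p$.

> **Algorithm 1.** Pricing the ports
>
> Set $z^0=0$ and $\varphi^{-1}=\varphi^0=0$. For $k=0,\dots,K-1$:
>
> 1. Let $z^{k+1}\in Q$ maximize
> $$F_k(z)=g(z)-\sum_p\Bigl(\varphi^k_pb_p(z)+(\omega^k_p-\omega^{k-1}_p)d_p(z)\Bigr)-30D(z,z^k).$$
> 2. The two owners of each port exchange their coordinates.
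> 3. Both set $\varphi_p^{k+1}$ to the point of $[-1,1]$ nearest to $(B^{k+1}_p+b^{k+1}_p)/d^{k+1}_p$.
>
> Return $\bar z=\frac1K(z^1+\dots+z^K)$.

The function $F_k$ splits into one term per agent, so Step 1 needs no communication. We begin the analysis with a single port and drop the index $p$.

**Lemma 3.** *Let $z^0=0$, let $z^1,\dots,z^K\ge0$ be arbitrary, and define the prices as in Algorithm 1. Put $\rho_j^k=\bigl|\sqrt{\xi^k_j}-\sqrt{\xi_j^{k-1}}\bigr|$. Then*

$$\sum_{k=0}^{K-1}\Bigl(\varphi^kb^{k+1}+(\omega^k-\omega^{k-1})d^{k+1}\Bigr)\ \ge\ |B^K|-\frac{d^K}2-30\sum_{k=1}^K\sum_{j\in p}(\rho^k_j)^2 .$$

*Proof.* The claim does not involve $\varphi^K$, so we redefine $\varphi^K=\operatorname{sign}B^K$, and $\omega^K$ accordingly. Put $z^{K+1}=z^K$ and $\Delta_k=\varphi^k-\varphi^{k-1}$. By summation by parts, the left-hand side equals

$$|B^K|-(\omega^K-\omega^{K-1})d^K+\sum_{k=1}^KR_k,\qquad R_k=-\Delta_kB^k+(\omega^k-\omega^{k-1})d^{k+1}.$$

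Since $\omega^K-\omega^{K-1}\le\frac12$, it remains to bound $\sum_k R_k$.

The price $\varphi^{k-1}$ maximizes $\varphi\cdot(B^{k-1}+b^{k-1})-d^{k-1}\varphi^2/2$ on $[-1,1]$. Comparing it with $\varphi^k$ and using strong concavity gives

$$-\Delta_k(B^{k-1}+b^{k-1})+(\omega^k-\omega^{k-1})d^{k-1}\ \ge\ \tfrac12d^{k-1}\Delta_k^2 .$$

We have $B^k=(B^{k-1}+b^{k-1})+(b^k-b^{k-1})$ and $|\omega^k-\omega^{k-1}|\le|\Delta_k|$. Therefore

$$R_k\ \ge\ \sum_{j\in p}\Bigl(\tfrac12\xi_j^{k-1}\Delta_k^2-|\Delta_k|\,|\xi^k_j-\xi_j^{k-1}|-|\Delta_k|\,|\xi_j^{k+1}-\xi_j^{k-1}|\Bigr).$$

For $a,a'\ge0$, $|\Delta|\le2$, and $\rho=|\sqrt{a'}-\sqrt a|$,

$$|\Delta|\,|a'-a|\le|\Delta|\,(2\sqrt a\,\rho+\rho^2)\le\tfrac14a\Delta^2+6\rho^2 .$$

Applying this twice with $a=\xi^{k-1}_j$ yields

$$R_k\ \ge\ -\sum_{j\in p}\bigl(6(\rho_j^k)^2+6(\rho_j^k+\rho_j^{k+1})^2\bigr)\ \ge\ -\sum_{j\in p}\bigl(18(\rho_j^k)^2+12(\rho_j^{k+1})^2\bigr).$$

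Summing over $k$ proves the claim, because $\rho^{K+1}_j=0$. □

**Lemma 4.** *Step 1 can be carried out approximately, in polynomial time and with coordinates of $O(\log(NU/\delta))$ bits, so that $\bar z\in Q$ and every consistent $z^*\in Q$ satisfies*

$$g(\bar z)-\sum_p|b_p(\bar z)|\ \ge\ g(z^*)-\delta-\frac{30\ln(1+U/\delta)+2}{K}\sum_pd_p(z^*).\tag{6}$$

*Proof.* We first show that the agents can ensure

$$F_k(z)+30D(z,z^{k+1})\le F_k(z^{k+1})+\delta\qquad\forall z\in Q.\tag{7}$$

Let $z^\circ$ be an exact maximizer of $F_k$. The function $F_k+30D(\cdot,z^\circ)$ differs from $g$ by an affine function, so it is concave. At $z^\circ$ it has the same value and directional derivatives as $F_k$. Hence

$$F_k(z)+30D(z,z^\circ)\le F_k(z^\circ)\qquad\forall z\in Q.\tag{8}$$

Using the ellipsoid method [12], the agents find $z^{k+1}\in Q$ with $F_k(z^{k+1})\ge F_k(z^\circ)-\eta$. Rounding down preserves packing constraints, and $F_k$ is $O(\log(U/\delta))$-Lipschitz. So the coordinates can be taken on a fixed dyadic grid with $O(\log(NU/(\delta\eta)))$ bits.

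By (8) with $z=z^{k+1}$ and by (5), each port coordinate of $z^{k+1}$ is within $2\sqrt{(U+\delta)\eta}$ of that of $z^\circ$. The partial derivatives of $D(z,\cdot)$ have absolute value at most $(U+\delta)/\delta$. Thus (8) implies (7) for a suitable $\eta=(\delta/(NU))^{O(1)}$.

Now let $W=\sum_pd_p(z^*)$, put $z=z^*$ in (7), and sum over $k$. Since $z^*$ is consistent and $\omega^{K-1}_p\le\frac12$, the left-hand sides telescope to at least

$$Kg(z^*)-\tfrac12W-30D(z^*,0)+30D(z^*,z^K).$$

By Lemma 3, (5), and the concavity of $g$, the right-hand sides sum to at most

$$Kg(\bar z)-K\sum_p|b_p(\bar z)|+\tfrac12\sum_pd^K_p+K\delta.$$

From $\frac12\xi^K_j\le\xi_j^*+\bigl(\sqrt{\xi_j^*}-\sqrt{\xi_j^K}\bigr)^2$ we get $\frac12\sum_pd^K_p\le W+D(z^*,z^K)$. Also $D(z^*,0)\le W\ln(1+U/\delta)$. Combining these bounds and dividing by $K$ gives (6). □

We return to 1-ECDF. Given a partition of $V$, an edge is *crossing* if its ends lie in different parts.

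**Lemma 5.** *Suppose each part has an agent who knows the data of its nodes and of their incident edges. Suppose every simple $s$-$t$-path with at most $T$ edges has at most $\kappa$ crossing edges, where $1\le\kappa\le n$. After $O(\kappa\Lambda/\varepsilon)$ iterations, each exchanging $O(T)$ words per crossing edge, the agents hold a plan of score at least $(1-\varepsilon/5)\mathrm{OPT}$ whose entries are multiples of $\delta$.*

*Proof.* The agent of part $V_i$ keeps a copy of every arc with an end in $V_i$. Its polytope is given by (1) for these arcs and (2) for the nodes of $V_i$. Its objective is $\sum_{v\in V_i}\Phi_v$. The two copies of an arc on a crossing edge form a port.

Let $z^*$ consist of copies of the flow $f^*$ from Lemma 1. Then $g(z^*)=\mathrm{OPT}$ and

$$\sum_pd_p(z^*)\le2\kappa\,\mathrm{OPT}+2\delta n^2T\le3\kappa\,\mathrm{OPT}.$$

So some $K=O(\kappa\Lambda/\varepsilon)$, which does not depend on OPT, makes the last term of (6) at most $\frac\varepsilon{10}\mathrm{OPT}$.

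In $\bar z$, replace the two copies at each port by their minimum. Then round all entries down to multiples of $\delta$. The result is a plan. By (L), its score is at least $g(\bar z)-\sum_p|b_p(\bar z)|-\delta n^2T$. The claim follows from (4) and (6). □

## 5 Distributed Algorithms for 1-ECDF

For short and for long horizons, we let every node be its own agent.

**Lemma 6.** *A $(1-\varepsilon)$-approximate flow can be computed in $O(hT\Lambda/\varepsilon)$ rounds, with local computation polynomial in $n$, $T$, $1/\varepsilon$, and $\Lambda$. Between iterations, node $v$ stores $O(T\deg v)$ words.*

*Proof.* Apply Lemma 5 to the partition into single nodes, with $\kappa=h$. An iteration takes $O(T)$ rounds, since all edges work in parallel. Then apply Lemma 2. □

**Lemma 7.** *If $T\ge2n/\varepsilon$, a $(1-\varepsilon)$-approximate flow can be computed in $O(n\Lambda/\varepsilon)$ rounds, with local computation polynomial in $n$, $1/\varepsilon$, and $\Lambda$.*

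*Proof.* Let $L_0=\lceil2n/\varepsilon\rceil$, $q=\lfloor T/L_0\rfloor$, and $L=\lfloor T/q\rfloor$. Then $L_0\le L<2L_0$ and $(1-1/L_0)T\le qL\le T$.

We use one variable $x_{vw}$ per admissible edge direction, with a copy at each end. The two copies form a port. The polytope of node $v$ requires the constant vector $f_{vw}(\theta)=x_{vw}$, over the full horizon $T$, to satisfy (1) and (2) at $v$. The objective $g_v$ is $1/L$ times the term $\Phi_v$ of this constant vector over the shorter horizon $L$. Explicitly, if $I_v$ and $O_v$ are the static inflow and outflow, then

$$g_s=0,\qquad g_t=I_t,\qquad g_v=-\tfrac1LO_v-\tfrac{L-1}L(O_v-I_v)^+\quad(v\ne s,t).$$

The average $x^*=\frac1T\sum_\theta f^*(\theta)$ is feasible. By Lemma 1, it satisfies $I_v=O_v\le\mathrm{OPT}/T$ for $v\ne s,t$. Hence

$$g(x^*)\ge\Bigl(1-\frac{n-2}{L_0}\Bigr)\frac{\mathrm{OPT}}T,\qquad\sum_pd_p(x^*)\le2(n-1)\frac{\mathrm{OPT}}T+2\delta n^2\le2n\frac{\mathrm{OPT}}T.$$

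Run Algorithm 1 for $O(n\Lambda/\varepsilon)$ iterations, each taking $O(1)$ rounds. Merge and round the copies as in Lemma 5. There are at most $n^2$ variables, so (4) and (6) give a feasible $x$ with $g(x)\ge g(x^*)-\frac\varepsilon5\mathrm{OPT}/T$.

The constant vector $x$ is a plan of score $Lg(x)$ for the instance with horizon $L$ and batteries $C_v/q$. Lemma 2 turns it into a flow in $O(L)$ rounds. Repeat this flow with offsets $0,L,\dots,(q-1)L$. The copies enter edges at disjoint times, respect the batteries together, and arrive by time $T$. Their total value is at least

$$qL\,g(x)\ge\Bigl(1-\frac{n-1}{L_0}-\frac\varepsilon5\Bigr)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.\qquad\square$$

When $T$ is close to $n$, Lemma 6 still needs a quadratic number of rounds. From now on let $T<2n/\varepsilon$, and put

$$\beta=\lceil n^{2/3}\rceil,\qquad\Gamma=\lceil n^{2/3}/\sqrt\varepsilon\,\rceil .$$

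Note that $n/\Gamma\le\Gamma$ and $n^2/(\beta\Gamma)\le n^{2/3}\le\Gamma$. We write $\partial_H(A)$ for the set of edges of a graph $H$ with exactly one end in $A$. The following routing lemma is a consequence of classical flow theory.

**Lemma 8.** *Suppose all nodes of a subgraph $H$ know $H$, a node $\ell$ of $H$, and integers $a_v\ge0$ and $J\ge1$ such that*

$$\sum_{v\in A}a_v\le J\,|\partial_H(A)|\qquad\forall A\subseteq V(H)\setminus\{\ell\}.$$

*Then, within $n+J$ rounds and using only edges of $H$, every node $v$ of $H$ can send $a_v$ words to $\ell$. The same holds for receiving from $\ell$.*

*Proof.* By the max-flow min-cut theorem, there is an acyclic static flow $y$ with supplies $a_v$, sink $\ell$, and at most $J$ units per edge. Number the nodes in topological order. Let the $i$-th node send $y_e/J\le1$ on each outgoing edge $e$ in rounds $i,\dots,i+J-1$. Its predecessors start at least one round earlier, so it never sends more than it has.

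This fractional schedule is a static flow in a time-expanded network with storage and integer capacities. Hence an integral schedule exists. All nodes compute the same one, together with a decomposition into paths, in time polynomial in $n$ and $J$. Reversing it serves the other direction. □

Next we make most of the network public. For $j=1,\dots,\Gamma$, compute a maximal spanning forest of the edges not used by earlier forests. Each forest takes $O(n\log n)$ rounds [9]. Let $H$ be their union, the sparse certificate of [18,21].

Two nodes belong to the same *class* if no cut of $H$ with fewer than $\Gamma$ edges separates them. If $vw\in E$ is not in $H$, every forest contains a $v$-$w$-path, so $v$ and $w$ belong to the same class. Consequently:

(C) If $|\partial_H(A)|<\Gamma$, then $A$ is a union of classes and $\partial_G(A)=\partial_H(A)$.

A class is *heavy* if it has more than $\Gamma$ nodes, and *light* otherwise. We broadcast the data of all nodes and of the edges of $H$, and then the data of all edges inside light classes. These are $O(n\Gamma)$ words. After $O(n\Gamma\log n)$ rounds in total, the only edges not known to everyone lie inside heavy classes. There are at most $n/\Gamma$ heavy classes.

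Our first partition is used to find a good plan.

**Lemma 9.** *Suppose there is a heavy class. From $H$ one can compute a partition of $V$ with fewer than $n/\Gamma$ crossing edges, and a leader in each part, such that all leaders can learn the edges incident to their parts in $O(n\Gamma)$ rounds.*

*Proof.* Every part will contain a heavy class. Call the largest one its *head*, with ties broken in a fixed order. Start with the single part $V$. Suppose a part with head $X$ contains a heavy class $Y$ for which there is a set $A\subseteq V$ with

$$Y\subseteq A,\qquad A\cap X=\emptyset,\qquad|\partial_H(A)|<|Y|/\Gamma.$$

Then split that part along $A$, and repeat. Such sets are found by minimum cut computations. Since $|Y|/\Gamma\le\Gamma$, property (C) shows that no class is split and that fewer than $|Y|/\Gamma$ edges of $G$ become crossing.

The class $X$ remains a head. The piece containing $Y$ gets a new head $Y'$ with $|Y'|\ge|Y|$, and we charge the new crossing edges to $Y'$. Heads stay heads, so no class is charged twice. Hence there are fewer than $n/\Gamma$ crossing edges.

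In each final part, choose the leader $\ell$ in the head $X$. Let $Y$ be a heavy class of this part, possibly $X$ itself. Every set $A$ that meets $Y$ and avoids $\ell$ has $|\partial_H(A)|\ge|Y|/\Gamma$. Otherwise, by (C), $A$ would contain $Y$ and avoid $X$, and the process would not have stopped.

Each node of $Y$ describes its edges inside $Y$ in $O(|Y|)$ words, padded to a common length. So Lemma 8 applies on all of $H$ with $J=O(\Gamma|Y|)$. Treating the heavy classes one after another takes

$$\sum_YO(n+\Gamma|Y|)=O(n^2/\Gamma+n\Gamma)=O(n\Gamma)$$

rounds. All other edges are already public. □

These leaders can collect the input, but the output is larger by a factor of about $T$. Our second partition allows more crossing edges and in return has better routing inside its parts.

**Lemma 10.** *From $H$ one can compute a partition $V=S_0\cup S_1\cup\dots\cup S_r$, with $S_0$ possibly empty, and nodes $\ell_i\in S_i$ for $i\ge1$, with the following properties.*

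1. *There are at most $n^{2/3}$ crossing edges, and all of them lie in $H$.*
2. *$S_0$ is a union of light classes.*
3. *For every integer $a\ge1$, and simultaneously for all $i\ge1$, each node of $S_i$ can send $a$ words to $\ell_i$, or receive $a$ words from it, within $n+\beta a$ rounds.*

*Proof.* Start with $S_0=V$. In step $i$, as long as $S_0$ contains a heavy class, choose $\ell_i$ in such a class. Let $S_i$ minimize

$$\beta\,|\partial_{H[S_0]}(S)|+|S|\qquad\text{over all }S\text{ with }\ell_i\in S\subseteq S_0,$$

and remove $S_i$ from $S_0$. This is a minimum cut problem, with an auxiliary sink joined to every node by an edge of capacity 1. Comparing with $S=S_0$ shows that the step cuts fewer than $n/\beta$ edges of $H$.

We show by induction that no class is ever split. Suppose none is split before step $i$. Then $\ell_1,\dots,\ell_i$ lie in different heavy classes, so $i\le n/\Gamma$. The first $i$ steps therefore cut fewer than $n^2/(\beta\Gamma)\le n^{2/3}\le\Gamma$ edges of $H$ in total. By (C), $S_i$ is a union of classes and $\partial_G(S_i)=\partial_H(S_i)$. This proves the first two properties.

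For the third, let $A\subseteq S_i\setminus\{\ell_i\}$. Replacing $S_i$ by $S_i\setminus A$ removes $|A|$ nodes and adds at most $|\partial_{H[S_i]}(A)|$ boundary edges. By minimality, $|A|\le\beta\,|\partial_{H[S_i]}(A)|$. Now apply Lemma 8 with $J=\beta a$ in the disjoint graphs $H[S_i]$. □

A node $v$ has about $T\deg v$ incident flow values, which is too many to send in this way. The next lemma reduces this to $O(T)$ words.

**Lemma 11.** *Let $S\subseteq V$, and let $f\ge0$ be a rational vector on the arcs of $G[S]$ that satisfies (1). In polynomial time one can assign a label of $O(T)$ words to each node of $S$ such that the labels determine a vector $\tilde f\ge0$ with the following properties.*

1. *The entries of $\tilde f$ on an edge can be computed from the data of that edge and the labels of its two ends.*
2. *$\tilde f$ satisfies (1).*
3. *Each of $\mathrm{in}_v(\theta)$, $\mathrm{out}_v(\theta)$, and $\mathrm{en}_v$ differs between $f$ and $\tilde f$ by at most $\delta$.*

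*Proof.* Let $M$ be the matrix that maps a vector on these arcs to the quantities in the third property. It has $O(T)$ rows per node. Let $\mathcal C$ be the set of nonnegative vectors satisfying (1), and let $\Pi$ be the Euclidean projection onto $\mathcal C$. Put $\lambda=4n^2TU^2/\delta^2$, so that $\lambda\ge4\|f\|^2/\delta^2$. By convex quadratic programming [17], compute the minimizer $x\in\mathcal C$ of

$$\|x\|^2+\lambda\|Mx-Mf\|^2 .$$

Comparing with $f$ gives $\|Mx-Mf\|\le\delta/2$. Let $y=\lambda(Mf-Mx)$. The optimality condition reads $\langle x-M^{\mathsf T}y,\,x'-x\rangle\ge0$ for all $x'\in\mathcal C$. This means $x=\Pi(M^{\mathsf T}y)$.

Round $y$ to a dyadic vector $\tilde y$ with $\|M\|^2\|y-\tilde y\|\le\delta/2$. Both $\|y\|$ and $\|M\|$ are polynomial in $nTU/\varepsilon$, so one word per entry suffices. The label of $v$ consists of the entries of $\tilde y$ in the rows of $v$. Put $\tilde f=\Pi(M^{\mathsf T}\tilde y)\in\mathcal C$. Since $\Pi$ is nonexpansive, $\|M\tilde f-Mx\|\le\delta/2$. This gives the third property.

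Finally, the column of an arc is nonzero only in rows of its two ends, and $\Pi$ acts separately on each edge and time step. This gives the first property. □

We now combine these tools.

> **Algorithm 2.** Distributed algorithm for $T<2n/\varepsilon$
>
> 1. Compute $H$ and broadcast the public data. If there is no heavy class, all nodes solve (1)–(3) by the same deterministic method and stop.
> 2. Form the partition of Lemma 9. Its leaders learn their parts and compute a plan $f$ by Lemma 5, broadcasting all port coordinates in every iteration.
> 3. Form the partition of Lemma 10. The leaders from Step 2 broadcast the entries of $f$ on its crossing edges.
> 4. For $i\ge1$, node $\ell_i$ learns $G[S_i]$. Keeping the crossing edges fixed, it chooses values on $G[S_i]$ that maximize $\sum_{v\in S_i}\Phi_v$, subject to (1) on these edges and (2) at these nodes. All nodes do the same for $S_0$, by the same deterministic method.
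> 5. Each $\ell_i$ encodes its solution by Lemma 11 and sends every node of $S_i$ its label. Neighbors exchange labels and decode their edges.
> 6. Divide all entries by $1+\varepsilon/20$, round them down to multiples of $\delta$, and apply Lemma 2.

**Lemma 12.** *If $T<2n/\varepsilon$, Algorithm 2 computes a $(1-\varepsilon)$-approximate flow in $O(n^{5/3}\Lambda/\varepsilon)$ rounds, with local computation polynomial in $n$, $1/\varepsilon$, and $\Lambda$.*

*Proof.* If there is no heavy class, the whole instance is public and Step 1 finds an optimal flow. Otherwise, Step 2 gives a plan $f$ with $\Phi(f)\ge(1-\varepsilon/5)\mathrm{OPT}$.

Once the crossing edges are fixed, the linear programs in Step 4 are independent of each other. The restriction of $f$ is feasible for each of them. Their optimal solutions therefore combine into a plan of score at least $\Phi(f)$. By Lemma 10, everyone knows the data of the program for $S_0$.

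After Step 5, every node knows its incident entries, and the two ends of each edge agree. Constraint (1) holds, and each battery is exceeded by at most $\delta\le\frac\varepsilon{20}C_v$. The score has dropped by at most $2\delta n(T+1)\le\frac\varepsilon{10}\mathrm{OPT}$. The division in Step 6 restores (2). The division and the rounding each cost at most $\frac\varepsilon{20}\mathrm{OPT}$ in our lower bound on the score. The total loss is at most $\frac25\varepsilon\,\mathrm{OPT}$, and Lemma 2 gives the required flow.

It remains to count rounds. Step 1 and the collection in Step 2 take $O(n\Gamma\log n)$ rounds. Lemma 5 applies with $\kappa=n/\Gamma$, since a simple path uses each crossing edge at most once. Here $\kappa>1$ because a heavy class exists. An iteration broadcasts $O(\kappa T)$ words, so all iterations together take

$$O\Bigl(\frac{\kappa\Lambda}\varepsilon(\kappa T+n)\Bigr)=O\Bigl(\Lambda\Bigl(\frac{n^2T}{\Gamma^2\varepsilon}+\frac{n^2}{\Gamma\varepsilon}\Bigr)\Bigr)=O\Bigl(\Lambda\Bigl(n^{2/3}T+\frac{n^{4/3}}\varepsilon\Bigr)\Bigr)$$

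rounds. By Lemma 10, Step 3 takes $O(n^{2/3}T+n)$ rounds, Step 4 takes $O(\beta n)$, and Step 5 takes $O(\beta T+n)$. Step 6 takes $O(T)$. Since $T<2n/\varepsilon$, each of these bounds is $O(n^{5/3}\Lambda/\varepsilon)$, and all programs solved locally have polynomial size. □

The three algorithms together give our main result.

**Theorem 2.** *Fractional ECDF with uniform transit times has a deterministic distributed FPTAS with messages of $O(\Lambda)$ bits, where $\Lambda=\log(nTU/\varepsilon)$. For $0<\varepsilon\le\frac12$, it computes a flow that satisfies (1)–(3) and has value at least $(1-\varepsilon)\mathrm{OPT}$ in*

$$O\Bigl(\frac\Lambda\varepsilon\,\min\{T^2,\ n^{5/3}\}\Bigr)$$

*rounds. If $T\ge2n/\varepsilon$, it takes $O(n\Lambda/\varepsilon)$ rounds. The time and memory of every node are polynomial in $n$, $1/\varepsilon$, and $\Lambda$.*

*Proof.* If $T\ge2n/\varepsilon$, use Lemma 7, and note that $n\le\min\{T^2,n^{5/3}\}$. Otherwise use Lemma 6 if $T^2\le n^{5/3}$, and Lemma 12 if not. □

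## 6 Extensions

**Several sources and sinks:** Suppose disjoint sets of sources and sinks are given, any source may serve any sink, and the total delivered flow is to be maximized. Remove the arcs into sources and out of sinks, and give each terminal the score term of $s$ or $t$. In Lemma 1, apply [7] after identifying all sources and identifying all sinks. The other proofs do not use that the terminals are unique, so Theorem 2 holds with the same bounds.

**Tight deadlines:** Let $\sigma=T-\operatorname{dist}(s,t)\ge0$. An arc $(v,w,\theta)$ can carry flow only if $\operatorname{dist}(s,v)\le\theta\le T-1-\operatorname{dist}(w,t)$. This leaves at most $\sigma+1$ arcs per edge direction. Two breadth-first searches of depth $T$ identify them, and Lemma 6 then takes $O(T+h(\sigma+1)\Lambda/\varepsilon)$ rounds. The instance in Theorem 1 has $\sigma=0$ when $T<n$, so in that case the bound is optimal up to a factor $O(\Lambda/\varepsilon)$.

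## 7 Conclusion and Open Problems

We reduced the number of rounds for approximating fractional 1-ECDF from $\tilde O(mn^2/\varepsilon^3)$ to $\tilde O(\min\{T^2,n^{5/3}\}/\varepsilon)$, for nodes with polynomial memory. For fixed $\varepsilon$ and polynomially bounded numbers, this is also polynomially faster than collecting a dense network.

The main open problem is the gap between $\Omega(n)$ and $\tilde O(n^{5/3})$ when $T$ is close to $n$ and $\varepsilon$ is fixed. We also do not know whether a subquadratic bound is possible in this range when each node stores only data on its incident links. Finally, our algorithms do not cover arbitrary transit times encoded in binary, where a single link can have exponentially many relevant time steps.
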